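# A COVER–HART TYPE BOUND FOR LEARNING, UP TO RENAMING OF CLASSES, WITH AN UNKNOWN PROBABILISTIC TEACHER OF FULL RANK

Claude

*Autonomous unpublished manuscript*

**Abstract** - Patterns from $M$ classes are labelled by a teacher whose errors are independent of the patterns, given the class. The teacher's matrix is unknown except that it has rank $M$, and the class distributions are arbitrary. Randomized procedures are constructed and their limiting risk, after the best renaming of classes, is bounded. For equal priors it is at most $2R-R^2$, where $R$ is the risk of any classification function which reproduces the class frequencies. For unknown priors the same holds for the class-averaged risk if a name may be used more than once. Among bounds independent of $M$, this one is best possible at every $R$ for procedures confined to a prescribed family of functions, and at $R=1-1/k$, $k=2,3,\dots$, for unrestricted procedures. With repeated names allowed, $5/2$ times the class-averaged Bayes risk is attainable without any condition on frequencies.

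Pattern recognition  Probabilistic teacher  Unknown label noise  Nonidentifiability  Cover–Hart inequality  Nonparametric learning

## 1. INTRODUCTION

We ask how well one can learn from a probabilistic teacher whose error probabilities are unknown. Greblicki$^{(8)}$ obtained Bayes risk consistent procedures for a known nonsingular teacher matrix, and noticed that this knowledge is superfluous for a teacher who is better than chance and errs uniformly. In general it is indispensable. Bakshi and Maity$^{(1)}$ showed that, except for two equiprobable classes, the labelled observations need not determine the Bayes rule.

Consistency has therefore been proved under conditions on the class distributions which identify the teacher. Blanchard et al.$^{(3)}$ and Katz-Samuels et al.$^{(10)}$ assume irreducibility, Li et al.$^{(11)}$ sufficiently scattered posteriors, and Bonnet-Guerrini et al.$^{(4)}$ a pure region for each class. De Juan et al.$^{(6)}$ allow nearly pure regions, with a bias depending on the diagonal dominance of the matrix. Zhu et al.$^{(16)}$ bound the excess risk by comparing the teacher's posteriors with the true ones. For two classes, Menon et al.$^{(14)}$ showed that the class-averaged risk can be minimized without knowing the teacher. For many classes we know of no earlier risk bound valid for all class distributions and all nonsingular teachers.

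In this paper the teacher is not identified, and nothing is assumed about the class distributions. Since permuting the columns of the teacher matrix renames the classes, performance is measured after renaming. It turns out that a procedure can attain the *square* of the class-averaged accuracy of any rule which reproduces the class frequencies (Theorems 2 and 3). In terms of risk this is $2R-R^2$, the many-class form of the bound of Cover and Hart$^{(5)}$ for the nearest neighbor rule with a perfect teacher. Theorem 4 gives somewhat weaker comparisons with the Bayes rule, whatever its frequencies. None of the bounds depends on the number of classes or on how nearly singular the teacher is. Theorem 5 shows that the square cannot be improved in general.

Our method is to imitate a randomly chosen explanation of the data and to bound the result by an inequality between trace and rank. Russo and Van Roy$^{(15)}$ combined these two devices in their analysis of linear bandits. Related subspace arguments occur in spectral clustering, see Macgregor and Sun,$^{(12)}$ and a squaring of the success probability occurs in Barnum and Knill.$^{(2)}$

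## 2. PRELIMINARIES

The class $\omega$ takes values in $\Omega=\{1,\dots,M\}$, $M\ge2$, the pattern $X$ in $R^d$, and the label $\Theta$ in $\{1,\dots,L\}$. The priors $p_i=\Pr\{\omega=i\}$ are positive, and the class distributions are arbitrary Borel probability measures. Given $\omega$, the label is independent of $X$. The $L\times M$ matrix

$$P=[\Pr\{\Theta=l\mid\omega=i\}]$$

has rank $M$. These assumptions hold throughout. We know $M$ and $L$ and observe independent copies

$$(\Theta_1,X_1),\dots,(\Theta_n,X_n). \tag{1}$$

A classification function is a Borel map $\psi:R^d\to\Omega$. Put

$$c_{ji}(\psi)=\Pr\{\psi(X)=j\mid\omega=i\},\qquad m_j(\psi)=\Pr\{\psi(X)=j\}.$$

The accuracy and the risk of $\psi$ are

$$A(\psi)=\frac1M\sum_i c_{ii}(\psi),\qquad R(\psi)=1-A(\psi).$$

Thus risk always means class-averaged risk, and for equal priors it is the probability of misclassification. Theorem 6 explains why the averaging is needed. The Bayes risk is $R_0=\inf_\psi R(\psi)$.

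Let $A^\circ(\psi)$ be the maximum of $A(\sigma\circ\psi)$ over permutations $\sigma$ of $\Omega$. Let $A^*(\psi)$ be the maximum over all maps $\sigma:\Omega\to\Omega$, so that

$$A^*(\psi)=\frac1M\sum_j\max_i c_{ji}(\psi).$$

The two are related by

$$A^*(\psi)^2\le A^\circ(\psi)\le A^*(\psi). \tag{2}$$

Indeed, let the best map send $n_i$ values of $\psi$ to class $i$, and let $a_i\le1$ be their total probability in that class. Keep the most probable value for each class with $n_i>0$, and complete this choice to a permutation. Then

$$MA^\circ\ge\sum_{n_i>0}a_i/n_i\ge\sum_{n_i>0}a_i^2/n_i\ge\Big(\sum_i a_i\Big)^2\Big/M=M(A^*)^2.$$

We call $\psi$ *frequency matching* if $m_i(\psi)=p_i$ for all $i$. To cover other functions too, define

$$S(\psi)=\frac1M\sum_i c_{ii}(\psi)\sqrt{\frac{p_i}{m_i(\psi)}},\qquad S^\circ(\psi)=\frac1M\sum_i c_{ii}(\psi)\sqrt{\frac{p_i}{\max(m_i(\psi),p_i)}},$$

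where terms with $m_i(\psi)=0$ are zero. The number $S$ is the class average of the geometric mean of precision and recall. For a frequency matching function, $S=S^\circ=A$.

**Definition**

Let $\mathcal H$ be a finite or countable family of classification functions. A procedure based on $\mathcal H$ assigns to sequence (1) a probability distribution $\lambda_n$ on $\mathcal H$, from which one function is drawn. We write $A^*(\lambda_n)=\sum_\psi\lambda_n(\psi)A^*(\psi)$, and define $A^\circ(\lambda_n)$ likewise.

The nonparametric case is obtained with the countable family $\mathcal H_0$ of functions which are constant on each of finitely many dyadic cubes and on the complement of their union. For every Borel $\psi$, the probability $\Pr\{h(X)\ne\psi(X)\}$ can be made arbitrarily small with $h\in\mathcal H_0$. The quantities $A$, $S$ and $S^\circ$ are continuous under such approximation. At $m_i=0$ this follows because the $i$th term of $S$ is at most $\sqrt{m_i/p_i}$. Hence **their suprema over $\mathcal H_0$ equal their suprema over all Borel functions**.

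A matrix is called stochastic if it is nonnegative and its columns sum to one. We write $\|\cdot\|_1$ for the sum of absolute values of entries and $\|\cdot\|_F$ for the Frobenius norm. Three standard facts on square matrices will be used, see Horn and Johnson.$^{(9)}$

(a) If $Y$ has rank at most $M$, then $\operatorname{tr}Y\le\sqrt M\,\|Y\|_F$.

(b) The sum of squared moduli of the eigenvalues of $Y$ is at most $\|Y\|_F^2$.

(c) A nonnegative matrix with all row and column sums at most one is entrywise dominated by a convex combination of permutation matrices.

## 3. PATTERN RECOGNITION PROCEDURES

Enumerate $\mathcal H$. For $n\ge M^2$, let $\mathcal H_n$ consist of its first $\lfloor\log n/(2\log M)\rfloor$ members, or all of them if there are fewer. They generate a partition $\mathcal P_n$ of $R^d$ with at most $\sqrt n$ cells. Vectors indexed by these cells will be treated as signed measures.

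Let $\hat G$ be the table of relative frequencies of the events $\{\Theta=l,\ X\in B\}$, with rows $l$ and columns $B\in\mathcal P_n$. Let $\hat\mu$ be the sum of its rows. Choose a matrix $\tilde G$ of rank at most $M$ which minimizes $\|\tilde G-\hat G\|_1$, and let $V_n$ be its row space. Put $\eta=\eta_n=n^{-1/8}$.

An *explanation* $e=(q,g_1,\dots,g_M)$ consists of a probability vector $q$ on $\Omega$ and probability vectors $g_i$ on $\mathcal P_n$ such that

$$\min_{v\in V_n}\|g_i-v\|_1\le\eta\quad(i\in\Omega),\qquad\Big\|\sum_i q_ig_i-\hat\mu\Big\|_1\le\eta. \tag{3}$$

For $\psi\in\mathcal H_n$, the numbers $A_e(\psi)$, $A_e^*(\psi)$ and $A_e^\circ(\psi)$ are calculated as in Section 2, with $g_i\{\psi=j\}$ in place of $c_{ji}(\psi)$.

A procedure is specified by a criterion $U$, equal to $A^*$ or $A^\circ$, and a bounded *target* $\tau_n(e,h)$. It chooses a distribution $\lambda_n$ on $\mathcal H_n$ which maximizes

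$$\inf_{e,\ h\in\mathcal H_n}\ \Big[\sum_\psi\lambda(\psi)U_e(\psi)-\tau_n(e,h)\Big]. \tag{4}$$

The maximum exists because (4) is continuous in $\lambda$. If there is no explanation, or if $n<M^2$, the first member of $\mathcal H$ is used. For each $n$ the table $\hat G$ has finitely many possible values, so all these choices can be made measurably.

By a *system* we mean finitely many pairs $(e_s,h_s)$, with $h_s\in\mathcal H_n$, together with positive weights $\nu_s$ summing to one. Let $e_0$ consist of the true priors and the true class distributions restricted to $\mathcal P_n$. The first theorem reduces the learning problem to an inequality about systems.

**Theorem 1**

Suppose that there are numbers $\delta_n\to0$ such that, for all large $n$, every table $\hat G$ and every system,

$$\max_{\psi\in\mathcal H_n}\sum_s\nu_sU_{e_s}(\psi)\ge\sum_s\nu_s\tau_n(e_s,h_s)-\delta_n. \tag{5}$$

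Then, almost surely, $e_0$ is an explanation for all large $n$, and

$$\liminf_{n\to\infty}\,[U(\lambda_n)-\tau_n(e_0,h)]\ge0\qquad\text{for every }h\in\mathcal H.$$

When the true priors are equal, the same holds if only explanations with uniform $q$ are admitted in (4) and (5).

*Proof.* Let $G=E\hat G$. The Cauchy–Schwarz inequality gives $E\|\hat G-G\|_1\le\sqrt L\,n^{-1/4}$. One observation changes this norm by at most $2/n$. By the bounded differences inequality,$^{(13)}$ the norm exceeds its mean by $t$ with probability at most $\exp(-nt^2/2)$. Taking $t=n^{-1/4}$ and applying the Borel–Cantelli lemma, we get $\|\hat G-G\|_1=O(n^{-1/4})$ almost surely.

Let the rows of $F$ be the true class distributions on $\mathcal P_n$. Then $G=P\operatorname{diag}(p)F$. Hence $G$ has rank at most $M$, and $\|\tilde G-G\|_1\le2\|\hat G-G\|_1$. Moreover $F=QG$, where $Q$ is a left inverse of $P\operatorname{diag}(p)$ and does not depend on $n$.

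The rows of $Q\tilde G$ belong to $V_n$ and differ from those of $F$ by $O(n^{-1/4})=o(\eta_n)$. The error of $\hat\mu$ has the same order. Thus $e_0$ eventually satisfies (3).

Fix a finite set of pairs $(e,h)$. By (5) and the minimax theorem for matrix games, some $\lambda$ makes the bracket in (4) at least $-\delta_n$ on this set. The simplex of distributions $\lambda$ is compact, so some $\lambda$ does this for all pairs at once. The maximizer $\lambda_n$ then does so too. Taking $e=e_0$ completes the proof. Restricting $q$ changes nothing in the argument. ∎

## 4. THE COVER–HART TYPE BOUND

**Theorem 2**

For every countable $\mathcal H$ there is a procedure based on $\mathcal H$ such that, for all positive priors, all class distributions and every teacher of rank $M$,

$$\liminf_{n\to\infty}A^*(\lambda_n)\ge\sup_{h\in\mathcal H}S(h)^2\qquad\text{a.s.}$$

In particular, for $\mathcal H=\mathcal H_0$ and every frequency matching Borel function $\psi$,

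$$\limsup_{n\to\infty}\,[1-A^*(\lambda_n)]\le2R(\psi)-R(\psi)^2\qquad\text{a.s.} \tag{6}$$

*Proof.* Take $U=A^*$ and $\tau_n=b^2$, where

$$b(e,h)=\frac1M\sum_i g_i\{h=i\}\sqrt{\frac{q_i}{w_i(h)}},\qquad w_j(h)=\hat\mu\{h=j\}+\eta.$$

Almost surely $b(e_0,h)\to S(h)$, so it suffices to verify (5).

The weights $w_j(h)$ do not depend on the explanation. By (3), every explanation satisfies

$$\sum_i q_i\,g_i\{h=j\}\le w_j(h). \tag{7}$$

In particular $0\le b\le1$.

Fix a system, write $e_t=(q^t,g_1^t,\dots,g_M^t)$, and put $b_s=b(e_s,h_s)$. Define $M\times M$ matrices by

$$C^{st}_{ji}=g_i^t\{h_s=j\},\qquad Z^{st}_{ji}=C^{st}_{ji}\sqrt{\frac{q_i^t}{w_j(h_s)}}. \tag{8}$$

The matrix $C^{st}$ describes the function $h_s$ when explanation $e_t$ is true. We have $\operatorname{tr}Z^{ss}=Mb_s$, and (7) gives

$$\|Z^{st}\|_F^2=\sum_{j,i}C^{st}_{ji}\,\frac{q_i^tC^{st}_{ji}}{w_j(h_s)}\le\sum_j\max_iC^{st}_{ji}=MA^*_{e_t}(h_s). \tag{9}$$

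Choose $v_i^t\in V_n$ with $\|v_i^t-g_i^t\|_1\le\eta$, and form $\tilde Z^{st}$ by putting $v_i^t$ in place of $g_i^t$ in (8). Every column of the block matrix $[\tilde Z^{st}]$ is the image of a vector of $V_n$ under the linear map

$$v\mapsto\Big(v\{h_s=j\}\big/\sqrt{w_j(h_s)}\Big)_{s,j}.$$

This block matrix therefore has rank at most $M$, however large the system is. Since $w_j\ge\eta$,

$$\|\tilde Z^{st}-Z^{st}\|_F^2\le\sum_{j,i}\eta\,q_i^t=M\eta. \tag{10}$$

Let $\beta=(\sum_s\nu_sb_s^2)^{1/2}$. If $\beta=0$, inequality (5) is obvious. Otherwise put $\rho_s=\nu_sb_s^2/\beta^2$ and consider the block matrices

$$Y=[\sqrt{\rho_s\nu_t}\,Z^{st}],\qquad\tilde Y=[\sqrt{\rho_s\nu_t}\,\tilde Z^{st}].$$

Then $\operatorname{tr}Y=M\beta$, and $\tilde Y$ has rank at most $M$. From (10), fact (a) and $\sum_s\sqrt{\rho_s\nu_s}\le1$ we obtain

$$\|Y-\tilde Y\|_F\le\sqrt{M\eta},\qquad|\operatorname{tr}Y-\operatorname{tr}\tilde Y|\le M\sqrt\eta.$$

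Fact (a), applied now to $\tilde Y$, yields

$$M\beta\le\sqrt M\,\|Y\|_F+2M\sqrt\eta.$$

As $\beta\le1$, it follows from this and (9) that

$$\sum_s\rho_s\sum_t\nu_tA^*_{e_t}(h_s)\ge\frac{\|Y\|_F^2}{M}\ge\beta^2-4\sqrt\eta.$$

The $\rho_s$ sum to one, so one of the functions $h_s$ satisfies (5) with $\delta_n=4\sqrt{\eta_n}$. ∎

For equal priors, renaming by a permutation suffices.

**Theorem 3**

For every countable $\mathcal H$ there is a procedure based on $\mathcal H$ such that, for equal priors, all class distributions and every teacher of rank $M$,

$$\liminf_{n\to\infty}A^\circ(\lambda_n)\ge\sup_{h\in\mathcal H}S^\circ(h)^2\ge\sup_{h\in\mathcal H}A(h)^3\qquad\text{a.s.}$$

In particular, for $\mathcal H=\mathcal H_0$, inequality (6) holds with $A^\circ$ in place of $A^*$.

*Proof.* Admit only uniform $q$, take $U=A^\circ$, and repeat the preceding proof with

$$w_j(h)=\max(\hat\mu\{h=j\}+\eta,\ 1/M).$$

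Now $b(e_0,h)\to S^\circ(h)$. The matrix with entries $C^{st}_{ji}/(Mw_j(h_s))$ has row sums at most one by (7). Its column sums are at most one because $Mw_j\ge1$. By fact (c), the bound (9) improves to

$$\|Z^{st}\|_F^2\le MA^\circ_{e_t}(h_s).$$

The remaining steps are unchanged, and they give the first inequality.

For the second, fix $h$ and put $u_i=\max(Mm_i,1)$. Since $c_{ii}\le\min(Mm_i,1)$, we have $\sum_i c_{ii}u_i\le\sum_i Mm_i=M$. Hölder's inequality gives

$$MA(h)\le\Big(\sum_i\frac{c_{ii}}{\sqrt{u_i}}\Big)^{2/3}\Big(\sum_i c_{ii}u_i\Big)^{1/3}\le MS^\circ(h)^{2/3}.\qquad∎$$

Thus, for equal priors, the limiting probability of misclassification after a permutation is at most $1-(1-R_0)^3$. It is at most $2R_0-R_0^2$ whenever some Bayes rule chooses all classes equally often.

## 5. COMPARISON WITH THE BAYES RISK FOR ARBITRARY PRIORS

When the priors are very unequal, $S(\psi)$ may be much smaller than $A(\psi)$. To compare with $A$ itself, we replace the observed frequencies by the stationary distribution of a Markov chain built from the system. The chain need not be reversible, and we use its time reversal, a familiar device for such chains, see Fill.$^{(7)}$

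**Lemma 1**

Let $C^{st}$ be $M\times M$ stochastic matrices with positive entries, and let the block matrix $[C^{st}]$ have rank at most $M$. For positive weights $\nu_s$ summing to one, put

$$a=\frac1M\sum_s\nu_s\operatorname{tr}C^{ss},\qquad v=\frac1M\sum_{s,t}\nu_s\nu_t\sum_j\max_iC^{st}_{ji}.$$

Then

$$v\ge a^2-\frac{1-a}{2}\qquad\text{and}\qquad v\ge a^4.$$

*Proof.* The matrix $K=[\nu_sC^{st}]$ is positive and stochastic, has rank at most $M$, and has trace $Ma$. In every column of $K$, the entries of block $t$ sum to $\nu_t$. The same is true of $KW$ for any stochastic $W$. Consequently

$$\operatorname{tr}(K^2W)=\sum_{s,t}\sum_{j,i}\nu_sC^{st}_{ji}\,(KW)_{(t,i),(s,j)}\le Mv. \tag{11}$$

Let $\pi$ be a positive vector with $K\pi=\pi$, and let $D=\operatorname{diag}(\pi)$. The time reversal $K'=DK^\top D^{-1}$ is stochastic. Put $T=D^{-1/2}KD^{1/2}$, so that $T^\top=D^{-1/2}K'D^{1/2}$. Taking $W=I$, $K'$ and $(K')^2$ in (11), we get

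$$\operatorname{tr}T^2\le Mv,\qquad\operatorname{tr}(T^2T^\top)\le Mv,\qquad\|T^2\|_F^2\le Mv. \tag{12}$$

The matrix $TT^\top$ is similar to the stochastic matrix $KK'$. Hence $T$ has operator norm at most one. Let $H=(T+T^\top)/2$, and let $\Pi$ be the orthogonal projection on an $M$-dimensional space containing the range of $T$. Then $I-H$ and $\Pi-TT^\top$ are positive semidefinite.

Also $\operatorname{tr}(H\Pi)=\operatorname{tr}T=Ma$, so the Cauchy–Schwarz inequality gives $\operatorname{tr}H^2\ge Ma^2$. Therefore

$$\begin{aligned}
2Mv&\ge\operatorname{tr}T^2+\operatorname{tr}(T^2T^\top)\\
&=2\operatorname{tr}H^2-\operatorname{tr}[(I-H)TT^\top]\\
&\ge2\operatorname{tr}H^2-\operatorname{tr}[(I-H)\Pi]\\
&\ge2Ma^2-M(1-a).
\end{aligned}$$

This is the first inequality.

The matrix $T$ has at most $M$ nonzero eigenvalues $z_k$, and their sum is $Ma$. By (12), fact (b) and Hölder's inequality,

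$$Mv\ge\sum_k|z_k|^4\ge Ma^4.\qquad∎$$

**Theorem 4**

For every countable $\mathcal H$ there are two procedures based on $\mathcal H$ with the following properties. For all positive priors, all class distributions and every teacher of rank $M$, the first satisfies

$$\limsup_{n\to\infty}\,[1-A^*(\lambda_n)]\le\frac52\inf_{h\in\mathcal H}R(h)\qquad\text{a.s.}, \tag{13}$$

and the second satisfies

$$\liminf_{n\to\infty}A^*(\lambda_n)\ge\frac15\sup_{h\in\mathcal H}A(h)^5\qquad\text{a.s.} \tag{14}$$

For $\mathcal H=\mathcal H_0$ the right-hand sides are $\frac52R_0$ and $\frac15(1-R_0)^5$.

*Proof.* Let $\eta<1/2$. Fix a system and take $C^{st}$ and $v_i^t$ as in the proof of Theorem 2. The total mass $u_i^t$ of $v_i^t$ satisfies $|u_i^t-1|\le\eta$. Define

$$\tilde C^{st}_{ji}=\frac{v_i^t\{h_s=j\}+2\eta u_i^t}{(1+2M\eta)u_i^t}.$$

These entries are positive, and each block is stochastic. The numerators depend linearly on $v_i^t\in V_n$, while the denominator only rescales a column. Hence $[\tilde C^{st}]$ has rank at most $M$. Furthermore, $|v_i^t\{h_s=j\}-u_i^tC^{st}_{ji}|\le2\eta$, which implies

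$$|\tilde C^{st}_{ji}-C^{st}_{ji}|\le4\eta+2M\eta\le\varepsilon,\qquad\text{where }\varepsilon=4M\eta.$$

Put

$$a_s=A_{e_s}(h_s),\qquad a=\sum_s\nu_sa_s,\qquad J=\max_{\psi\in\mathcal H_n}\sum_t\nu_tA^*_{e_t}(\psi).$$

The maximum $J$ is at least the average obtained by choosing $\psi=h_s$ with probability $\nu_s$. Apply Lemma 1 to $\tilde C^{st}$. Each of the two quantities in that lemma changes by at most $\varepsilon$ on returning to $C^{st}$. Using $x^2\ge2x-1$, we obtain

$$J\ge1-\tfrac52(1-a)-\tfrac72\varepsilon,\qquad J\ge a^4-5\varepsilon. \tag{15}$$

The first inequality is (5) for $U=A^*$ and $\tau_n(e,h)=1-\frac52(1-A_e(h))$. Theorem 1 now gives (13).

For $x\in[0,1]$, let $N(x)$ be the total weight of the indices with $a_s\ge x$. If $N(x)>0$, apply the second inequality of (15) to these indices, with their weights normalized. The other indices contribute nonnegative amounts to $J$, so

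$$x^4N(x)\le J+5\varepsilon.$$

This also holds when $N(x)=0$. Integration over $[0,1]$ gives $\frac15\sum_s\nu_sa_s^5\le J+5\varepsilon$. This is (5) for $\tau_n(e,h)=\frac15A_e(h)^5$, and (14) follows. ∎

The constants in (14) are crude. Its purpose is to show that no minimal separation of the classes is needed: any fixed positive Bayes accuracy guarantees a positive learned accuracy which does not decay with $M$.

## 6. LOWER BOUNDS

In this section $X$ is uniform on $[0,1]$. A problem is specified by its teacher and its posterior vector $r=(r_1,\dots,r_M)$, which consists of nonnegative functions summing to one.

**Lemma 2**

Let $r^1,\dots,r^N$ be posterior vectors whose components are step functions and together span a space of dimension at most $M$. There is a posterior vector $b$ with $\int b_i=1/M$ for all $i$, and there are arbitrarily small $\gamma>0$, for which the following holds. The vectors

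$$\tilde r^s=(1-\gamma)r^s+\gamma b$$

can be given nonsingular $M\times M$ teachers so that the distribution of $(\Theta,X)$ does not depend on $s$.

*Proof.* Enlarge the span to an $M$-dimensional space $V$ of step functions. It contains the constants. Choose a basis $u_1,\dots,u_{M-1}$ of its functions with integral zero, and put $u_M=-\sum_{i<M}u_i$. Rescale so that all $|u_i|\le1/M$. Then the functions $b_i=1/M+u_i$ form both a posterior vector and a basis of $V$.

The determinant of $\tilde r^s$ in this basis is a polynomial in $\gamma$ which equals one at $\gamma=1$. Thus, for all but finitely many $\gamma$, every $\tilde r^s$ is a basis. Write $u=B^s\tilde r^s$. The columns of $B^s$ sum to zero. For a sufficiently small $\delta>0$, all the matrices

$$P^s=[\,1/M+\delta B^s_{li}\,]$$

are therefore stochastic. The posterior probability of label $l$ is $(P^s\tilde r^s)_l=1/M+\delta u_l$, which does not depend on $s$. These $M$ functions form a basis of $V$, so $P^s$ is nonsingular. ∎

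Passing from $r^s$ to $\tilde r^s$ makes all priors positive and preserves equal priors. It changes the probability of misclassification of any function by at most $\gamma$. In the resulting problems, the output of a procedure has one and the same distribution. Hence, for a lower bound, it suffices to bound the performance of each fixed $\psi$ on average over the problems.

Let $\ell$ be the function on $(0,1]$ which equals $a^2$ at $a=1,\frac12,\frac13,\dots$ and is linear between consecutive points.

**Theorem 5**

Let $0<a<1$ and $\varepsilon>0$. In each part below there are a number $M$ and finitely many problems, with equal priors and nonsingular teachers, having the stated property.

(i) There is a finite family $\mathcal H$ of frequency matching functions such that $\max_{h\in\mathcal H}A(h)\ge a-\varepsilon$ in every problem. Yet every procedure based on $\mathcal H$ satisfies, in at least one problem,

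$$\liminf_{n\to\infty}EA^*(\lambda_n)\le a^2+\varepsilon.$$

(ii) Every problem has a frequency matching function of accuracy at least $a-\varepsilon$. Yet every procedure, whatever Borel functions it uses, satisfies in at least one problem

$$\liminf_{n\to\infty}EA^*(\lambda_n)\le\ell(a)+\varepsilon.$$

*Proof.* (i) Divide $[0,1]$ into equal intervals $I_1,\dots,I_M$, and let $m=\lfloor aM\rfloor$. To each $m$-element set $D\subset\Omega$ there corresponds a problem with equal priors. In it, class $i\in D$ is uniform on $I_i$, and every other class is uniform on $\bigcup_{j\notin D}I_j$. All posteriors are constant on the intervals, so Lemma 2 applies.

For an $m$-element set $D'$, let $h_{D'}=j$ on $I_j$ when $j\in D'$. Divide each remaining interval equally among the $M-m$ names outside $D'$. These functions are frequency matching, and they form $\mathcal H$. In problem $D$ we have $A(h_D)\ge m/M$.

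In the same problem, $c_{ji}(h_{D'})\le1/(M-m)$ for every $i$ unless $j\in D\cap D'$. Hence

$$A^*(h_{D'})\le\frac{|D\cap D'|}{M}+\frac1{M-m}.$$

For each $D'$, the average of the right-hand side over $D$ is $(m/M)^2+1/(M-m)$. Take $M$ large and apply Lemma 2 with a small $\gamma$. For every $n$, the average of $EA^*(\lambda_n)$ over the problems is then at most $a^2+\varepsilon$. Some problem satisfies this bound for infinitely many $n$.

(ii) Write $a=\theta/k+(1-\theta)/(k+1)$, with an integer $k\ge1$ and $0<\theta\le1$. Choose integers $n_k,n_{k+1}$ so that

$$M=kn_k+(k+1)n_{k+1}\to\infty,\qquad kn_k/M\to\theta.$$

If $\theta=1$, take $n_{k+1}=0$ and omit the index $k+1$ below.

For $\kappa\in\{k,k+1\}$, reserve an interval $I_\kappa$ of length $\kappa n_\kappa/M$. Divide it into $n_\kappa^\kappa$ equal parts, indexed by $z\in\{1,\dots,n_\kappa\}^\kappa$. The classes are the triples $(\kappa,c,t)$ with $1\le c\le n_\kappa$ and $1\le t\le\kappa$. A problem selects one coordinate $l_\kappa\in\{1,\dots,\kappa\}$ for each $\kappa$, and has posteriors

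$$r_{(\kappa,c,t)}(x)=\frac1\kappa\,\mathbf 1\{x\in I_\kappa,\ z_{l_\kappa}(x)=c\}.$$

The priors are equal. Only $M$ different functions occur in all the problems together, so Lemma 2 applies. A Bayes rule which divides ties equally is frequency matching, and its accuracy $(n_k+n_{k+1})/M$ tends to $a$.

Fix any $\psi$, with its best renaming in each problem. Fix $\kappa$ and the coordinate selected for the other interval. Let $\sigma_l$ be the renaming used when $l_\kappa=l$. Say that $l$ *succeeds* at $x\in I_\kappa$ if $\sigma_l(\psi(x))$ has the form $(\kappa,z_l(x),t)$. The conditional probability of a correct decision at $x$ is $1/\kappa$ when $l$ succeeds, and zero otherwise.

For a given value of $\psi$, the success of two given indices prescribes two coordinates of $z$. Thus at most one index succeeds, except on a fraction at most $M\kappa^2/n_\kappa^2$ of $I_\kappa$. This fraction tends to zero. Averaged over $l$, the conditional accuracy on $I_\kappa$ is therefore at most $1/\kappa^2+o(1)$, uniformly in $\psi$. The average of $A^*(\psi)$ over all problems is at most

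$$\frac\theta{k^2}+\frac{1-\theta}{(k+1)^2}+o(1)=\ell(a)+o(1).$$

We conclude as in (i). ∎

Since $A^\circ\le A^*$, part (i) shows that the square in both Theorem 2 and Theorem 3 is exact at every level of accuracy, among bounds valid for all $M$ and $\mathcal H$. For unrestricted procedures, the best guarantee against frequency matching functions of accuracy $a$ lies between $a^2$ and $\ell(a)$. These agree at every $a=1/k$ and never differ by more than $1/16$. The teachers in these examples are nearly random, so further information about the teacher may permit better bounds.

The last theorem shows why class averaging cannot be abandoned when the priors are arbitrary.

**Theorem 6**

For $M=3$ and every $\varepsilon>0$ there are two problems, with positive priors and nonsingular teachers, in which the least probability of misclassification is at most $\varepsilon$. For every procedure and every $n$, the expected probability of misclassification after the best renaming is at least $1/8-\varepsilon$ in one of them.

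*Proof.* Index the quarters of $[0,1]$ by $(z_1,z_2)\in\{0,1\}^2$, and put $r^s=(z_s,1-z_s,0)$ for $s=1,2$. These posteriors span a three-dimensional space, and each allows errorless recognition.

Fix $\psi$ and a renaming for each problem. A given value of $\psi$ can be correct in both problems on only one quarter. There are three values, so on some quarter every point is misclassified in at least one problem. The two error probabilities sum to at least $1/4$. It remains to apply Lemma 2. ∎

## 7. SOME GENERALIZATIONS

Greblicki$^{(8)}$ remarked that several known singular teachers can together replace a nonsingular one. Our results extend this remark to unknown teachers. Let each pattern be labelled by one of $N$ teachers, chosen independently of $(\omega,X)$ with positive probabilities. Take as $\Theta$ the pair formed by the teacher's number and the label. Its matrix has rank $M$ exactly when the matrix obtained by stacking the individual matrices does. Under this condition Theorems 2–4 apply, even though no pattern is labelled twice.

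The labels need not be intended as class names at all. For instance, $\Theta$ may indicate from which of $L$ populations a pattern was drawn, each population being an unknown mixture of the same $M$ class distributions. If every population has positive probability and the matrix of mixing proportions has rank $M$, the assumptions of Section 2 hold. They also hold when $\Theta$ is a finite-valued second measurement, conditionally independent of $X$ given the class, whose matrix has rank $M$.

## 8. CONCLUSIONS

An unknown teacher of full rank does not in general determine the Bayes rule. Nevertheless, the loss in class-averaged risk after renaming is limited by bounds which hold for all class distributions and all numbers of classes. For selection from a prescribed family of frequency matching functions, the exact bound is $2R-R^2$.

The procedures are randomized and the guarantees are asymptotic. We make no claim of computational efficiency, nor of consistency in those models where the teacher can be identified.

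Two gaps remain. For unrestricted procedures we have not determined the exact curve between the points $a=1/k$. Nor have we determined the best constant in (13). By Theorem 5 it lies between $2$ and $5/2$ when $\mathcal H$ is arbitrary, and between $3/2$ and $5/2$ for $\mathcal H_0$.

## SUMMARY

Learning is studied for a teacher with an unknown matrix of full rank, whose errors are independent of the patterns given the class. The procedures hedge among all explanations of the labelled observations. After renaming of classes, their limiting class-averaged accuracy is at least the square of that of any frequency matching rule. For equal priors a permutation suffices as the renaming. Comparisons with the Bayes risk for arbitrary priors and lower bounds for all procedures are also given.
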